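# Node Blocking Has a Constant-Factor Approximation Below the Spectral Epidemic Threshold and Is NP-Hard to Approximate at It

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence minimization asks for $k$ vertices whose removal prevents the most activations, in expectation, under the Independent Cascade model. Leading algorithms maximize a submodular lower bound, the common-path bound, and give guarantees that depend on the data. We prove a worst-case guarantee for this approach. On every network, the optimum of the common-path bound is within a factor $110(1+\chi)^3$ of the optimal influence reduction, where $\chi$ is the spectral norm of the matrix of connection probabilities between distinct non-source vertices. If the transmission matrix has spectral norm $\lambda<1$, greedy selection on source-integrated samples therefore achieves ratio $\Omega((1-\lambda)^3)$ in randomized polynomial time. For undirected networks, $\lambda<1$ is the classical spectral condition for small outbreaks. For fixed $\lambda<1$ and $\varepsilon>0$, $O(k)$ blockers achieve a $1-\varepsilon$ fraction of the optimum for budget $k$. The threshold is exact: on undirected networks with $\lambda\le1$, approximation within a factor $n^{c}$ is NP-hard for a constant $c>0$. Unless NP = RP, the exponent 3 of $1+\chi$ cannot be lowered below 2 by any efficient algorithm.

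## I. Introduction

Vaccinating people and suspending accounts are both instances of node blocking. A cascade starts from known sources and follows the Independent Cascade (IC) model [2]. We may delete $k$ other vertices beforehand, and we want to maximize the expected number of activations prevented [3], [4].

This objective is not submodular, because a target may be saved only when several paths are cut together. The *common-path (CP) bound* [4] ignores such joint protection and counts the targets that a single blocker would save. Chen and Wang [1] maximize it with SIG, which averages over the source edges exactly inside each sample. SIG then tests its answer on fresh samples, and the test may end without a certificate. This leaves open when the answer is guaranteed to be good, and whether any efficient algorithm can succeed otherwise.

We answer both questions in terms of the spectral norm $\lambda$ of the transmission matrix. In an undirected network with uniform probability $p$, it equals $p$ times the largest adjacency eigenvalue. The condition $\lambda<1$ is the standard spectral criterion for small outbreaks [7]. It allows hubs with expected in-degree and out-degree of order $\sqrt n$.

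Hubs can make the CP bound of a given plan arbitrarily loose, even for small $\lambda$. Let the source activate $a_1,\dots,a_k$ surely. Join each $a_i$ to a hub $v$ with probability $\lambda/(2\sqrt k)$, and join $v$ to $W\gg k^2$ leaves with probability $\lambda/(2\sqrt W)$. This star has norm below $\lambda$. For large $k$, blocking all the $a_i$ saves about $\lambda\sqrt W/2$ leaves. The CP bound counts almost none of them, since $v$ is activated many times over. However, blocking $v$ saves the same leaves, and the CP bound counts them all.

Our key observation is that this repair is always possible. Joint protection requires two blocked paths to merge at a vertex that dominates the target. When $\lambda<1$, only $O(k)$ vertices are easily reached from a given set of $k$ blockers, and we can add all of them to the plan. Merges at the remaining vertices account for only a small share of the protection.

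Our contributions are as follows.

- **Structure.** Let $\chi$ be the susceptibility of Definition 2. Every plan $B$ has an enlargement of size $O((1+\chi)^4|B|/\eta^2)$ whose CP bound recovers a $1-\eta$ fraction of the protection that $B$ gives each target. The enlargement does not depend on the source edges (Theorem 1).
- **Approximation.** The optima of the CP bound and of the influence reduction differ by a factor of at most $110(1+\chi)^3$ (Theorem 2). For $\lambda<1$, this yields a randomized algorithm with ratio $\Omega((1-\lambda)^3)$. A constant-factor increase in the budget gives ratio $1-\varepsilon$ when $\lambda$ and $\varepsilon$ are fixed (Theorem 3).
- **Sharpness.** Ratio $\Omega((1+\chi)^{-2+\varepsilon})$ is NP-hard to achieve (Theorem 4). So is ratio $n^{-1/600}$ on undirected networks with $\lambda\le1$ (Theorem 5).

Hence, unless NP = RP, for each $\lambda_0>0$ the networks with $\lambda\le\lambda_0$ admit a constant-factor approximation **if and only if $\lambda_0<1$**. This holds for both directed and undirected networks.

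**Outline.** Section II discusses earlier work and Section III fixes notation. Section IV states the algorithm and Section V analyzes it. Section VI proves the hardness results, and Section VII concludes.

## II. Related Work

*Influence minimization.* Xie et al. [3] prove NP-hardness and APX-hardness and use dominator trees to score single blockers. Wang et al. [4] introduce the CP bound within a sandwich algorithm. Later work tightens the upper bound [5] and accelerates sampling [1], [6]. The guarantees of these methods depend on the gap between their bounds on the given instance. Our algorithm is the selection step of [1], and our contribution is its worst-case analysis.

*Epidemic thresholds and control.* Spectral conditions for small outbreaks appear in [7], [8]. Saha et al. [9] approximate the cheapest intervention that lowers the spectral radius. Babay et al. [10] give bicriteria algorithms for the number of remaining infections. Yi et al. [11] prove NP-hardness of edge deletion for reproduction numbers above one and leave the other regime open. Srivastava and Teng [12] state a greedy guarantee for immunization in terms of a maximum effective degree. We assume no degree bound and do not use their result.

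*Techniques.* Splitting a connection at a vertex with two disjoint incoming paths follows Aizenman and Barsky [13]. Hutchcroft [14] studies the operator norm of the connection matrix, and our Lemma 5 is a pointwise variant of his bound on long connections. The core of our reduction is in the spirit of vertex-cover reductions for length-bounded cuts [19]. The bound $6/j^2$ in Lemma 8 matches the known tail for critical branching random walk [20].

## III. Preliminaries

### A. Notation

Let $G=(V,E)$ be a directed graph on $n$ vertices with no loops or parallel edges. Let $S$ be the source set and $C=V\setminus S$. The *live graph* $\Phi$ keeps each edge $(u,v)$ independently with probability $p_{uv}$. A vertex is *active* if $S$ reaches it in $\Phi$. The network is *undirected* if $p_{uv}=p_{vu}$ for all $u,v$.

In Sections III–V we merge $S$ into one vertex $s$ with no incoming edges. The edge $(s,a)$ then has probability $q_a=1-\prod_{u\in S}(1-p_{ua})$.

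**Definition 1 (Common-Path Set [4]).** For an active $t\in C$, the set $\mathrm{CP}(t)$ consists of the vertices of $C$ on every live $s$–$t$ path, including $t$. For an inactive $t$, it is empty.

All simple live $s$–$t$ paths visit $\mathrm{CP}(t)$ in the same order. Otherwise, splicing two of them would avoid one of its vertices.

**Definition 2 (Spectral Norm and Susceptibility).** Let $P=(p_{uv})_{u,v\in C}$. For distinct $u,v\in C$, let $\tau(u,v)$ be the probability of a live $u$–$v$ path in $G[C]$, and put $\tau(u,u)=0$. Define
$$\lambda=\|P\|,\qquad \chi=\|\tau\|,$$
where $\|\cdot\|$ is the Euclidean operator norm.

For undirected networks, $\lambda$ is the spectral radius of $P$. A union bound over paths gives $\tau\le\sum_{j\ge1}P^j$ entrywise. Therefore
$$1+\chi\le\frac1{1-\lambda}\qquad\text{when }\lambda<1. \tag{1}$$

### B. Problem Specification

A set $B\subseteq C$ *saves* a vertex that is reachable from $s$ in $\Phi$ but not in $\Phi-B$. Active members of $B$ count as saved. Write
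$$d_t(B)=\Pr[B\text{ saves }t],\qquad \ell_t(B)=\Pr[B\cap\mathrm{CP}(t)\ne\varnothing].$$
The *influence reduction* is $D(B)=\sum_{t\in C}d_t(B)$. The *CP bound* is $L(B)=\sum_{t\in C}\ell_t(B)$, and $L(B)\le D(B)$.

**Problem 1.** Given $G$, its probabilities, $S$, and $1\le k\le|C|$, maximize $D(B)$ over $B\subseteq C$ with $|B|\le k$.

Let $\mathrm{OPT}_D$ and $\mathrm{OPT}_L$ be the maxima of $D$ and $L$ at budget $k$. An algorithm has *ratio* $\rho$ if it returns a feasible $B$ with $D(B)\ge\rho\,\mathrm{OPT}_D$.

### C. Coverage and Disjoint Occurrence

The function $L$ is a weighted coverage function. A uniform $k$-subset of a larger set $X$ covers each element covered by $X$ with probability at least $k/|X|$. Hence
$$L(X)\le\max\{1,|X|/k\}\,\mathrm{OPT}_L\qquad\text{for all }X\subseteq C. \tag{2}$$

**Lemma 1 (Greedy Coverage [17]).** For a weighted coverage function $f$, the set $B$ obtained after $k'$ greedy steps satisfies $f(B)\ge(1-e^{-k'/|X|})f(X)$ for every nonempty $X$.

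A set $I$ of edges *witnesses* an event $\mathcal E$ in $\Phi$ if every live graph that agrees with $\Phi$ on $I$ lies in $\mathcal E$. Let $\mathcal E\,\square\,\mathcal F$ be the event that $\mathcal E$ and $\mathcal F$ have disjoint witnesses.

**Lemma 2 (van den Berg–Kesten–Reimer Inequality [15], [16]).** For arbitrary events on finitely many independent edges, $\Pr[\mathcal E\,\square\,\mathcal F]\le\Pr[\mathcal E]\Pr[\mathcal F]$.

## IV. Source-Integrated Greedy Selection

### A. Overview

For a target $t$ and a live graph $H$ on $C$, let
$$\ell_{t,H}(B)=\Pr[B\cap\mathrm{CP}(t)\ne\varnothing\mid H].$$
Chen and Wang show that $\ell_{t,H}$ is a weighted coverage function on the reverse dominator tree of $t$, and they construct it in polynomial time [1, Theorem 1 and Algorithm 2].

**Algorithm 1.** The input is a budget $k'\le|C|$ and an accuracy $\varepsilon\in(0,1/10]$.

1. Draw $\theta=\lceil48n^2\ln n/\varepsilon^2\rceil$ independent pairs $(t_i,H_i)$, with $t_i$ uniform in $C$.
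2. Build their weighted trees, which represent $\widehat L=(|C|/\theta)\sum_i\ell_{t_i,H_i}$.
3. Return the set obtained by $k'$ greedy steps on $\widehat L$.

### B. Number of Samples

Source integration makes this sample size sufficient however small the source probabilities are.

**Lemma 3 (Uniform Estimation).** Let $L^*=\max_{|X|\le k'}L(X)$. With probability at least $1-1/n$, we have $|\widehat L(X)-L(X)|\le\varepsilon L^*/2$ for all $|X|\le k'$. In that case the output satisfies $L(B)\ge(1-1/e-\varepsilon)L^*$.

*Proof.* Let $Q=\sum_aq_a$. The case $Q=0$ is trivial. An active target requires a live source edge, so $\ell_{t,H}(X)/Q\in[0,1]$. The mean of this variable is at most $\mu=L^*/(|C|Q)$. Blocking the $k'$ vertices with the largest $q_a$ shows that $L^*\ge k'Q/|C|$, so $\mu\ge k'/n^2$.

By Bernstein's inequality, the sample mean deviates by more than $\varepsilon\mu/2$ with probability at most $2e^{-\theta\varepsilon^2\mu/12}\le2n^{-4k'}$. A union bound over at most $n^{k'}$ sets gives the first claim. Lemma 1 gives the second. ∎

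## V. Analysis of the Common-Path Bound

If $\chi=0$, no edge inside $C$ is live and $D=L$. We therefore assume $\chi>0$.

Fix $B\subseteq C$ and $t\in C$. In any live graph, list the vertices of $\mathrm{CP}(t)\setminus B$ that $B$ saves, in path order, as $v_1,v_2,\dots$. We call $i$ the *rank* of $v_i$. The list is empty unless $B$ saves $t$.

### A. Where Blocked Paths Merge

The first lemma shows that joint protection always comes with a redundant path. This path is at least as long as the rank of its endpoint.

**Lemma 4 (Redundant Path).** Suppose $B$ saves $t$ in $\Phi$ and $B\cap\mathrm{CP}(t)=\varnothing$. Then there are a vertex $v\in\mathrm{CP}(t)$, a simple live $s$–$t$ path $\Pi$, and a simple live path $R$ in $G[C]$ from $B$ to $v$, with the following properties.

1. $R$ has $|R|\ge1$ edges and shares none with $\Pi$.
2. In every graph $\Phi'$ with $\Pi\subseteq\Phi'\subseteq\Phi$, the vertex $v$ is on the list and has rank at most $|R|$.

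*Proof.* Let $v$ be the first saved vertex of $\mathrm{CP}(t)$, which exists because $t$ is saved. Let $u$ be its predecessor in $\mathrm{CP}(t)$, or $u=s$ if it has none. There is a simple $s$–$u$ path $A$ in $\Phi-B$. Let $Z$ be the part from $v$ to $t$ of a simple live $s$–$t$ path. Then $Z$ avoids $u$.

Since $v\notin B$ is saved, every live $u$–$v$ path has an interior vertex in $B$. In particular, $(u,v)$ is not a live edge. No third vertex lies on all live $u$–$v$ paths, since it would belong to $\mathrm{CP}(t)$ between $u$ and $v$. Menger's theorem gives two internally disjoint simple live $u$–$v$ paths $Q_1,Q_2$.

Let $R_i$ be the part of $Q_i$ from its first vertex in $B$ to $v$, labeled so that $|R_1|\le|R_2|$. Set $\Pi=AQ_1Z$ and $R=R_2$.

If a vertex of $A$ other than $u$ lay on $Q_1$, $Q_2$, or $Z$, we would obtain a live $s$–$t$ walk avoiding $u$. If a vertex of $Z$ other than $v$ lay on $Q_1$ or $Q_2$, we would obtain one avoiding $v$. Both are impossible. Thus $\Pi$ is simple and meets $R$ only at $v$.

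Now let $\Pi\subseteq\Phi'\subseteq\Phi$. The path $\Pi$ keeps $v$ and $t$ active. Since $\Phi'\subseteq\Phi$, the vertex $v$ is still saved and still lies on every $s$–$t$ path. Every listed vertex of $\Phi'$ lies on $\Pi$ strictly after the first vertex of $\Pi$ in $B$. That vertex is the start of $R_1$. Hence the rank of $v$ is at most $|R_1|\le|R|$. ∎

### B. The Exposure of a Vertex

Put $z=1/(2\chi)$ and $h=\lceil2\chi\rceil$. Define the *exposure* to $B$ as the row vector
$$\varphi=\sum_{i\ge1}z^{i-1}\,\mathbf 1_B^{\mathsf T}\tau^i .$$
It depends only on $B$ and the probabilities inside $C$. For $j\ge1$, let $\mathcal F_{v,j}$ be the event that $G[C]$ has a simple live path from $B$ to $v$ with more than $(j-1)h$ edges.

**Lemma 5 (Exposure Bounds).** We have $\sum_v\varphi(v)^2\le4\chi^2|B|$ and $\Pr[\mathcal F_{v,j}]\le2^{1-j}\varphi(v)$.

*Proof.* The triangle inequality gives $\|\varphi\|\le\sqrt{|B|}\sum_{i\ge1}z^{i-1}\chi^i=2\chi\sqrt{|B|}$.

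Let $N_i$ count the sequences $u_0,\dots,u_i$ of distinct vertices, with $u_0\in B$ and $u_i=v$, whose consecutive pairs are joined by pairwise edge-disjoint live paths in $G[C]$. Repeated use of Lemma 2 gives $\mathrm E N_i\le(\mathbf 1_B^{\mathsf T}\tau^i)(v)$. Thus $\sum_iz^{i-1}N_i$ has mean at most $\varphi(v)$.

A simple path with $d$ edges can be cut into $i$ nonempty pieces in $\binom{d-1}{i-1}$ ways. On $\mathcal F_{v,j}$ there is such a path with $d-1\ge(j-1)h$. Since $(1+z)^h\ge1+zh\ge2$,
$$\sum_iz^{i-1}N_i\ge(1+z)^{d-1}\ge2^{j-1}.$$
Markov's inequality completes the proof. ∎

### C. Bounding Joint Protection

Define the weights $w_i=2^{2-\lceil i/h\rceil}$ for $i\ge1$. They satisfy $w_i\le2$ and $\sum_iw_i=4h$.

**Lemma 6 (Merge Inequality).** For every $U$ with $B\subseteq U\subseteq C$,
$$d_t(B)\le\ell_t(U)+\mathrm E\sum_{i:\,v_i\notin U}w_i\,\varphi(v_i). \tag{3}$$

*Proof.* Let $\mathcal E_{v,j}$ be the event that $v$ is on the list with rank at most $jh$.

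Suppose $B$ saves $t$ in $\Phi$ and $U\cap\mathrm{CP}(t)=\varnothing$. Take $v,\Pi,R$ from Lemma 4 and put $j=\lceil|R|/h\rceil$. Then $v\notin U$, and the edges of $R$ witness $\mathcal F_{v,j}$.

Let $I$ consist of the edges of $\Pi$ and all edges that are not live in $\Phi$. A graph agrees with $\Phi$ on $I$ exactly when it lies between $\Pi$ and $\Phi$. By Lemma 4, $I$ witnesses $\mathcal E_{v,j}$ and is disjoint from $R$. Hence $\Phi\in\mathcal E_{v,j}\,\square\,\mathcal F_{v,j}$.

Lemmas 2 and 5 now give
$$d_t(B)-\ell_t(U)\le\sum_{v\notin U}\sum_{j\ge1}2^{1-j}\varphi(v)\Pr[\mathcal E_{v,j}]
=\mathrm E\sum_{i:\,v_i\notin U}\varphi(v_i)\sum_{j\ge\lceil i/h\rceil}2^{1-j}.$$
The last inner sum equals $w_i$. ∎

The sum in (3) vanishes unless $t$ is saved. This makes the error relative to $d_t(B)$, even when $d_t(B)$ is far smaller than the activation probability of $t$.

### D. Solution Quality

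**Theorem 1 (Enlargement).** For every $B\subseteq C$ and $\eta\in(0,1)$, there is a set $U\supseteq B$ with
$$|U|\le\Bigl(1+\frac{64\chi^2(1+2\chi)^2}{\eta^2}\Bigr)|B|$$
such that $\ell_t(U)\ge(1-\eta)\,d_t(B)$ for every target $t$ and every choice of source probabilities $q$.

*Proof.* Let $U=B\cup\{v:\varphi(v)>\eta/(4h)\}$. Lemma 5 and $h\le1+2\chi$ give the size bound. The sum in (3) is at most $\eta$ when $t$ is saved and is zero otherwise. Thus $d_t(B)\le\ell_t(U)+\eta\,d_t(B)$. ∎

Adding the weakly exposed vertices at random gives a better dependence on $\chi$.

**Theorem 2 (Gap of the CP Bound).** On every instance,
$$\mathrm{OPT}_L\le\mathrm{OPT}_D\le110\,(1+\chi)^3\,\mathrm{OPT}_L .$$

*Proof.* The first inequality follows from $L\le D$. For the second, let $B$ be optimal for $D$ and put $U=B\cup\{v:\varphi(v)>1\}$. By Lemma 5, $|U|\le(1+4\chi^2)k$.

Set $\mu_v=\varphi(v)^2/(2h)$ for $v\notin U$ and $\mu_v=0$ for $v\in U$. Let $X$ contain each $v$ independently with probability $\mu_v$, independently of $\Phi$. Then $\mathrm E|X|\le2\chi^2k/h\le\chi k$.

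We have $\varphi\le1$ outside $U$, $w_i\le2$, and $\sum_iw_i=4h$. Therefore
$$\sum_{i:\,v_i\notin U}w_i\varphi(v_i)^2\le4h\min\Bigl\{1,\sum_{v\in\mathrm{CP}(t)}\mu_v\Bigr\}\le\frac{4h}{1-1/e}\Pr[X\cap\mathrm{CP}(t)\ne\varnothing\mid\Phi].$$
Substituting $\varphi\le\frac1{8h}+2h\varphi^2$ into (3) gives
$$d_t(B)\le\ell_t(U)+\frac12d_t(B)+\frac{8h^2}{1-1/e}\,\mathrm E\,\ell_t(X).$$
Sum over $t$, and apply (2) and $h\le2(1+\chi)$:
$$\frac12\mathrm{OPT}_D\le\Bigl(1+4\chi^2+\frac{32(1+\chi)^3}{1-1/e}\Bigr)\mathrm{OPT}_L\le55(1+\chi)^3\,\mathrm{OPT}_L .\qquad∎$$

**Theorem 3 (Approximation Guarantees).** Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. Each statement below holds with probability at least $1-1/n$.

1. With $k'=k$, the output satisfies
$$D(B)\ge\frac{1-1/e-\varepsilon}{110(1+\chi)^3}\,\mathrm{OPT}_D .$$
If $\lambda<1$, this ratio is at least $(1-1/e-\varepsilon)(1-\lambda)^3/110$.
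2. If $k'=|C|$ or $k'\ge\bigl(1+64\chi^2(1+2\chi)^2/\varepsilon^2\bigr)k\ln(1/\varepsilon)$, then $D(B)\ge(1-4\varepsilon)\,\mathrm{OPT}_D$, where the optimum is taken at budget $k$.

*Proof.* The running time follows from the choice of $\theta$. Part 1 combines Lemma 3, Theorem 2, and (1).

In part 2, the case $k'=|C|$ is trivial. Otherwise, let $U$ be the enlargement of an optimal plan from Theorem 1 with $\eta=\varepsilon$. Lemma 1 gives $\widehat L(B)\ge(1-\varepsilon)\widehat L(U)$. On the event of Lemma 3 we have $L^*\le2L(B)$, so
$$L(B)\ge(1-\varepsilon)L(U)-\varepsilon L^*\ge(1-\varepsilon)^2\,\mathrm{OPT}_D-2\varepsilon L(B).$$
Rearranging and using $D\ge L$ proves the claim. ∎

Part 1 does not require the algorithm to know $\chi$ or $\lambda$. For small $\lambda$, Theorem 1 with $\eta=\chi^{2/3}$ and (2) improve the ratio to $1-1/e-\varepsilon-O(\lambda^{2/3})$.

## VI. Hardness

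We state the results for deterministic algorithms. For randomized algorithms with bounded error, the same proofs give NP = RP in place of P = NP.

### A. A Vertex-Cover Core

Vertex Cover is NP-hard on graphs of maximum degree three [18]. Replacing each edge $uv$ by a path $u,a,b,v$ raises the cover number by the number of original edges. Put each $a$ in $V_1$, the original vertices in $V_2$, and each $b$ in $V_3$.

We may thus start from a graph $K$ with $x$ vertices, at least one edge, maximum degree three, and a proper coloring $V_1,V_2,V_3$. The question is whether $K$ has a vertex cover of size at most $\kappa$, where $1\le\kappa<x$. We assume that $x$ is large.

Given a multiple $N$ of $x$ and $\omega\in(0,1)$, the *core* consists of $N/x$ disjoint copies of $K$. Its edges have probability $1/5$ in both directions. The budget is $k=\kappa N/x<N$. Each core vertex has an entry weight $\alpha$ and an exit weight $\beta$:
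$$(\alpha,\beta)=(1,0)\text{ on }V_1,\qquad(\omega,\omega)\text{ on }V_2,\qquad(0,1)\text{ on }V_3 .$$
Each core vertex $v$ is joined to a private source with probability $\alpha(v)/5$. Every vertex has $\alpha(v)\beta(v)\le\omega^2$. Every edge $uv$, with $u$ in the lower color class, has $\alpha(u)\beta(v)\ge\omega$.

Call a feasible plan *revealing* if its restriction to some copy is a vertex cover of size at most $\kappa$. The empty plan is not revealing. If $K$ has such a cover, let $B_0$ be the plan that uses it in every copy.

Let $Y_B$ be the total exit weight of the vertices that the sources reach within the live core after $B$ is deleted. Put $y=N\omega/(50x^2)$.

**Lemma 7 (Leakage).** If a feasible $B$ is not revealing, then $\Pr[Y_B<y]\le e^{-y/4}$.

*Proof.* At most a $\kappa/(\kappa+1)$ fraction of the copies contain more than $\kappa$ blockers. Hence at least $N/x^2$ copies contain an edge $uv$ with both endpoints unblocked. Choose one per copy, with $u$ in the lower class. Count $\beta(v)$ if the source edge of $u$ and the edge $(u,v)$ are both live.

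These counts are independent, lie in $[0,1]$, and each has mean at least $\omega/25$. Their sum is at most $Y_B$ and has mean at least $2y$. The Chernoff bound proves the claim. ∎

Both reductions make $D(B_0)$ much larger than $D(B)$ for every nonrevealing $B$. A sufficiently good approximation algorithm must then output a revealing plan whenever $K$ has a small cover. Inspecting its output decides Vertex Cover.

### B. Dependence on the Susceptibility

**Theorem 4.** For every fixed $\varepsilon\in(0,1)$, no polynomial-time algorithm has ratio $\Omega((1+\chi)^{-2+\varepsilon})$ on all directed networks, unless P = NP.

*Proof.* Take $N=x^7$ and $\omega=x^{-4}$, so $y=x/50$ and $N\omega^2=1/x$. Add $2N$ hubs, with an edge of probability $\beta(v)/(2N)$ from each core vertex $v$ to each hub. Add $W=x^A$ leaves for a large constant $A$, with an edge of probability one from each hub to each leaf.

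A nonrevealing $B$ leaves at least $N$ hubs unblocked. By Lemma 7, one of them is activated except with probability $e^{-y/4}+e^{-y/2}$. Hence
$$D(B)\le3N+k+2We^{-y/4}\le5N .$$
The same estimate shows that, without blocking, the leaves are active with probability $1-o(1)$.

After deleting $B_0$, the core has no edges. A hub is then activated with probability at most $N\omega^2=1/x$. Thus $D(B_0)\ge W/2$, and the gap is at least $W/(10N)$.

The matrix $\tau$ has at most $3N$ nonzero rows, so $\chi^2\le3Nn=O(NW)$. For $A>28/\varepsilon$, the gap exceeds $(1+\chi)^{2-\varepsilon}$ by an unbounded factor. ∎

### C. A Critical Chain

The hubs above saturate: their output hardly changes when their input is reduced by a moderate factor. A long critical chain produces the same effect with spectral radius at most one.

Consider a branching walk on $\{1,\dots,r\}$, with $r\ge2$. Each particle has an independent Poisson$(1/2)$ number of children at each adjacent position. Start with one particle at position $j$, and let $Z$ count all particles that ever occupy position 1. For $\xi\in(0,\infty]$, let $u_j^{r,\xi}=\mathrm E[1-e^{-\xi Z/2}]$, read as $\Pr[Z>0]$ when $\xi=\infty$.

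With $g(a)=1-e^{-a}$, conditioning on the first generation gives
$$u_j=g\Bigl(\frac{u_{j-1}+u_{j+1}}2\Bigr)\quad(1\le j\le r),\qquad u_0=\xi,\quad u_{r+1}=0. \tag{4}$$
Let $\psi(r)=u_r^{r,\infty}$ be the probability of crossing the chain.

**Lemma 8 (Saturation).** We have $1/(2r^3)\le\psi(r)\le48/r^3$. If $\Delta$ is a positive integer and $\xi\ge6/\Delta^2$, then $u_r^{r,\xi}\ge\psi(r+\Delta)$.

*Proof.* The map in (4) is monotone. The function $g$ is 1-Lipschitz, and the powers of the averaging matrix on $\{1,\dots,r\}$ tend to zero. Iteration from any nonnegative vector therefore converges to the unique solution. It follows that subsolutions lie below this solution and supersolutions lie above it.

First take $\xi=\infty$, so $u_1=1$. Let $f_j=6/j^2$. For $j\ge2$, the average $a$ of $f_{j-1}$ and $f_{j+1}$ satisfies $1/a\ge(j^2-3)/6$. Since $1/g(a)\ge1/a+1/2$, we get $g(a)\le f_j$. Also $f_1\ge1$, so
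$$u_j^{r,\infty}\le6/j^2. \tag{5}$$
Because $g(a)\le a$, the sequence $u_1,\dots,u_{r+1}$ is convex. Thus $u_r\le u_j/(r+1-j)$, and $j=\lceil r/2\rceil$ gives $\psi(r)\le48/r^3$.

For the lower bound, let $c=1/(2r^3)$ and $f_j=c(d+d^2/r)$, where $d=r+1-j$. Then $f_1\le1$ and $f_{r+1}=0$. For $2\le j\le r$, the neighboring average is $a=f_j+c/r\le2cr$. Hence
$$g(a)\ge a-a^2/2\ge f_j+c/r-2c^2r^2=f_j .$$
This gives $\psi(r)\ge f_r\ge c$.

Finally, $j\mapsto u^{r+\Delta,\infty}_{j+\Delta}$ solves (4) with a boundary value at most $6/\Delta^2$, by (5). Comparison proves the last claim. ∎

### D. Hardness at the Threshold

**Theorem 5.** Unless P = NP, no polynomial-time algorithm has ratio $n^{-1/600}$ on undirected networks with $\lambda\le1$. Likewise, none has ratio $\Omega((1-\lambda)^{1/2400})$ on undirected networks with $\lambda<1$.

*Proof.* Set
$$\omega=x^{-7},\quad\Delta=x^{25},\quad W=x^{110},\quad N=x^{250},\quad m=x^{330},\quad\gamma=x^{-290}/5 .$$
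We build one network for each $r\in\{x\Delta,(x+1)\Delta,\dots,(2x-1)\Delta\}$. It consists of the core, layers $T_1,\dots,T_r$ of $m$ vertices each, and leaves. All edges are symmetric.

- Every two vertices in consecutive layers are joined with probability $1/(2m)$.
- Each core vertex $v$ is joined to each vertex of $T_1$ with probability $\gamma\beta(v)$.
- Each vertex of $T_r$ is joined to $W^2$ private leaves with probability $1/(5W)$.

The network has $n=O(x^{550})$ vertices.

*Spectral radius.* Let $f$ equal $1$ on the layers, $x^{40}$ on the core and sources, and $1/W$ on the leaves. We check that $\sum_vp_{uv}f(v)\le f(u)$ for every $u$. The sum is $1$ on interior layers and at most $1/2+1/5$ on the two end layers. On the core it is at most $\frac45x^{40}+m\gamma=x^{40}$. On sources and leaves it is at most $f(u)/5$. The symmetric transmission matrix therefore has spectral radius at most one, even with the sources included.

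*Reverse exploration.* Fix $t\in T_r$. Let $\mathcal R$ be the set of layer vertices that reach $t$ by live edges within the layers.

A simple random walk from $r$, killed at $0$ and $r+1$, visits $j$ an expected $2j/(r+1)\le2$ times. Summing over walks shows that any given $v\ne t$ lies in $\mathcal R$ with probability at most $2/m$. It also shows that the branching walk from $r$ has expected total size $r$.

Explore $\mathcal R$ one vertex at a time. While at most $m^{1/3}$ vertices have been found, the number of new in-neighbors in an adjacent layer is binomial. Its total variation distance from Poisson$(1/2)$ is at most $m^{-2/3}$. At most $2m^{1/3}$ such draws are needed if the branching walk has at most $m^{1/3}$ particles. By Markov's inequality, $|\mathcal R\cap T_1|$ and $Z$ can thus be coupled to agree except with probability $(r+2)m^{-1/3}=O(x^{-84})$.

*Nonrevealing plans.* The vertex $t$ can be active only if $\mathcal R$ meets $T_1$. Hence
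$$\Pr[t\text{ is active in }G]\le\psi(r)+O(x^{-80}). \tag{6}$$

Let $B$ be feasible and nonrevealing, with $t\notin B$. Mark a vertex of $T_1$ if it has a live edge from a core vertex counted in $Y_B$. Given a live core with $Y_B\ge y$, the marks are independent of one another and of $\mathcal R$. Each has probability at least $1-e^{-\xi/2}$, where
$$\xi=2\gamma y=x^{-49}/125\ge6/\Delta^2 .$$
The vertex $t$ stays active if $\mathcal R$ contains a marked vertex and avoids $B$. The probability that $\mathcal R$ meets $B$ is at most $2k/m\le2x^{-80}$. Lemmas 7 and 8 give
$$\Pr[t\text{ is active in }G-B]\ge\psi(r+\Delta)-O(x^{-80}). \tag{7}$$

An unblocked leaf is saved exactly when its parent is saved and the edge from its parent is live. At most an $x^{-80}$ fraction of the parents are blocked. The core, the layers, and the blocked leaves contain $O(mWx^{-80})$ vertices in total. By (6) and (7),
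$$D(B)\le\frac{mW}5\bigl(\psi(r)-\psi(r+\Delta)+O(x^{-80})\bigr).$$
Over the $x$ choices of $r$, the differences $\psi(r)-\psi(r+\Delta)$ sum to at most $\psi(x\Delta)\le48x^{-78}$. For at least one $r$, every nonrevealing plan therefore satisfies
$$D(B)=O(mWx^{-79}). \tag{8}$$

*The covering plan.* Suppose $K$ has a cover of size at most $\kappa$. In $G-B_0$, no two core vertices are adjacent. A simple path from a source to $t$ passes through one core vertex into $T_1$. It then moves among the layers, possibly making detours from $T_1$ through a single core vertex and back.

Let $a_j$ be the sum, over all walks of this form that end at a given vertex of $T_j$, of the product of their edge probabilities. With $a_{r+1}=0$, this is the least nonnegative solution of
$$a_1=b+b'a_1+\frac{a_2}2,\qquad a_j=\frac{a_{j-1}+a_{j+1}}2\quad(2\le j\le r).$$
The entries contribute $b\le\gamma N\omega^2\le x^{-54}$, and the detours contribute $b'\le mN\gamma^2=1/25$. The vector $4b(r+1-j)/r$ is a supersolution. So $t$ is active in $G-B_0$ with probability at most $4b/r=O(x^{-80})$.

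Apply (7) to the empty plan. By Lemma 8, $t$ is active in $G$ with probability at least $x^{-78}/16-O(x^{-80})$. Counting leaves gives
$$D(B_0)=\Omega(mWx^{-78}). \tag{9}$$

*The gap.* For the value of $r$ in (8), the gap between (8) and (9) is $\Omega(x)$, while $n^{1/600}=o(x)$. Run an algorithm with ratio $n^{-1/600}$ on all $x$ networks. Some output is revealing if and only if $K$ has a cover of size at most $\kappa$. This proves the first statement.

For the second, multiply every probability by $1-n^{-4}$. Under the natural coupling, the live graph changes with probability at most $n^{-2}$. Each $D(B)$ thus changes by at most $1/n$, so (8) and (9) still hold. Now $1-\lambda\ge n^{-4}$, and hence $(1-\lambda)^{1/2400}\ge n^{-1/600}$. ∎

## VII. Conclusion

Below the spectral threshold, ignoring joint protection costs only a constant factor, and source-integrated greedy selection is a worst-case approximation algorithm. At the threshold, no efficient algorithm has a constant ratio unless NP = RP.

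The threshold is exact, but the rates are not. The best exponent of $1+\chi$ lies between 2 and 3, and the gap for the exponent of $1-\lambda$ is wider. Our ratios concern the activations prevented, and they give no multiplicative bound on those that remain. The weighted-cascade benchmarks of [1] need not satisfy $\lambda<1$, in which case only the bounds in terms of $\chi$ apply.
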